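\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\parskip 0.2 cm

\def\R{\mathbb{R}}
\def\X{{\cal X}}
\def\ve{\varepsilon}
\def\hf{\hfill{$\Box$}}
\def\lV{\underline{V}}
\def\uV{\overline{V}}
\def\inter{\operatorname{int}}
\def\dist{\operatorname{dist}}
\def\rs{\rightsquigarrow}

\begin{center}
{\bf \Large Generic Equality of Abel and Ces\`aro Limits in Smooth Constrained Discrete Optimal Control and Its Failure in Codimension One}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} Shvartsman \cite{S} constructed a discrete time optimal control problem whose Ces\`aro and Abel limits differ, so that the linear programming problem of \cite{BGS} has a duality gap. We show that this is exceptional for smooth systems with a continuum of controls. The dynamics $f$ is of class $C^r$, $r\ge 3$, or entire, and may be noninvertible and nonlinear in the control. State and control obey a constraint $\zeta(y,u)\le\rho$, where $\zeta$ is continuous with compact sublevel sets. Fix the initial state. Suppose that $f$ satisfies a second order condition, which we prove to be generic, and lies outside a certain countable union of Lipschitz hypersurfaces. Then, for all but countably many $\rho$ and for every continuous cost, both limits exist and equal the primal and dual values. For a fixed compact convex constraint set with interior points, the same holds for generic $f$ and almost every initial state. A scalar example shows that different limits can be unavoidable in one-parameter families of systems.

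\section{Introduction}

We study the discrete time control system
\begin{equation}\label{sys}
\begin{aligned}
&y(t+1)=f(y(t),u(t)),\quad t=0,1,\dots,\\
&y(0)=y_0,\\
&z(t):=(y(t),u(t))\in G,
\end{aligned}
\end{equation}
where $G\subset\R^n\times\R^m$ is compact and $n,m\ge1$. Constraints $y\in Y$, $u\in U(y)$ correspond to taking for $G$ the graph of $U(\cdot)$ over $Y$. A sequence $z(\cdot)$ satisfying the first line of \eqref{sys} is called a {\em process}. For a continuous cost $g$ put
$$
V_T(y_0)=\frac1T\min\sum_{t=0}^{T-1}g(z(t)),\qquad
h_\alpha(y_0)=(1-\alpha)\min\sum_{t=0}^{\infty}\alpha^tg(z(t)).
$$
The minima are over the solutions of \eqref{sys} on the respective horizons, and $\min\emptyset=+\infty$ throughout. The limits as $T\to\infty$ and $\alpha\uparrow1$ are the {\em Ces\`aro} and {\em Abel limits}.

Borkar, Gaitsgory and Shvartsman \cite{BGS} associated with \eqref{sys} an infinite-dimensional linear programming problem. Its value $k^*(y_0)$ is the infimum of $\int g\,d\gamma$ over probability measures $\gamma$ and finite nonnegative measures $\xi$ on $G$ such that, for all continuous $\varphi$,
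\begin{equation}\label{inv}
\int(\varphi(f(z))-\varphi(y))\,d\gamma=0
\end{equation}
and $\int(\varphi(y)-\varphi(y_0))\,d\gamma=\int(\varphi(f(z))-\varphi(y))\,d\xi$. The dual value is
\begin{equation}\label{dual}
d^*(y_0)=\sup_{\psi,\eta}\,\min_{z\in G}\{g(z)+\psi(y_0)-\psi(y)+\eta(f(z))-\eta(y)\},
\end{equation}
where $\psi,\eta$ are continuous and $\psi(f(z))\ge\psi(y)$ on $G$. Let $V_{per}(y_0)$ be the infimum of the mean costs of eventually periodic solutions of \eqref{sys}. The value $k^*$ and all limit points of $V_T$ and $h_\alpha$ lie between $d^*$ and $V_{per}$. The lower bounds follow by integrating or summing the expression in \eqref{dual}, and $k^*\le V_{per}$ follows by telescoping; see Section 2 of \cite{BGS}.

We call $(f,G,y_0)$ {\em exact} if $d^*(y_0)=V_{per}(y_0)$ for every continuous $g$. Then
\begin{equation}\label{exact}
d^*(y_0)=\lim_{T\to\infty}V_T(y_0)=\lim_{\alpha\uparrow1}h_\alpha(y_0)=k^*(y_0)=V_{per}(y_0).
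\end{equation}
If this value is finite, a single eventually periodic process is nearly optimal for all large $T$ and all $\alpha$ close to 1. (In \cite{BGS} the pairs with $f(z)\notin Y$ are deleted from $G$. This does not change $V_{per}$ and can only increase $d^*$, so it preserves exactness.)

For a single bounded sequence, Ces\`aro and Abel convergence are equivalent \cite{HL}. For optimal values this remains true if the convergence is uniform in the initial state \cite{LS,OV,Kh}. It is false for pointwise convergence \cite{LS,OV,QR}. Shvartsman \cite{S} showed that it is false even under the compactness and continuity assumptions of \cite{BGS}: his limits are $1/2$ and $3/4$, and hence $d^*<k^*$. Positive results on the existence of the limits rely on assumptions such as controllability, nonexpansivity or precompactness of families of value functions; see, e.g., \cite{Gr,QR,Re,CGMQ}. This raises the question whether it is \eqref{exact} or the behavior in \cite{S} that is typical.

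We answer this question for $f$ of class $C^r$, $3\le r\le\infty$, and for entire $f$. Let $G_\rho=\{\zeta\le\rho\}$ be compact sublevel sets of a continuous function on $\R^{n+m}$.
\begin{itemize}
\item A generic $f$ satisfies an explicit second order condition, which we call regularity (Proposition 2). For a given $y_0$ and a regular $f$ outside countably many Lipschitz hypersurfaces, $(f,G_\rho,y_0)$ is exact for all but countably many $\rho$ (Theorem 1).
\item An arbitrarily small random analytic perturbation of any $f$ almost surely gives exactness for almost all $(\rho,y_0)$ (Theorem 2(a)).
\item Let $G$ be a fixed compact convex set with interior points. For $f$ in a residual set, exactness holds at almost every $y_0$, and $d^*$ is everywhere the lower semicontinuous envelope of $k^*$ (Theorem 2(b)).
\item For $n=m=1$, the systems with different limits on an interval of initial states separate an open set of systems (Theorem 3). Thus failure does occur in codimension one.
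\end{itemize}
No controllability is assumed, the state constraints may be active, and one scalar control suffices in every dimension. Finite control sets are not covered.

The closest earlier idea known to us is due to Colonius and Kliemann \cite{CK}. In continuous time they showed that chain control sets are closures of control sets for all but countably many sizes of the control range. They assume an ``inner pair condition'', under which a larger range makes a neighborhood of each trajectory reachable. We borrow their monotonicity argument. Such a condition can fail along singular processes, and in our example enlarging the control range has no effect at all. The dynamics itself must then be perturbed, in a direction that acts consistently along arbitrarily long processes. For systems without control, perturbation results of this kind \cite{Ma,BC} are known in general only in the $C^1$ topology.

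Our main step (Proposition 5) constructs such a direction. Generic singular processes have corank one and carry a preferred normal; this is a discrete time relative of \cite{BK,CJT}. Where two of them meet with different normals, switching from one to the other creates local controllability. On a set without such controllability the normal is therefore a function of the state, much as in Mather's graph theorem \cite{Mat}, and we push the dynamics along it.

\section{Generic Equality of the Limits}

We proceed in steps, from the local structure of singular processes to a global perturbation, and then to the main theorems.

\subsection{Thin Sets and Semicontinuous Bounds}

Let $\X$ be either $C^r(\R^{n+m},\R^n)$, $3\le r\le\infty$, or the space of real entire maps, with its usual Fr\'echet topology. We call a subset of $\X$ {\em thin} if it is covered by countably many closed sets ${\cal F}$ with the following property: there is a finite-dimensional space ${\cal P}$ of polynomial maps such that $\{P\in{\cal P}: f+P\in{\cal F}\}$ has Lebesgue measure zero for every $f$. Thin sets are meagre. Put
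\begin{equation}\label{Xi}
\Xi(z)=\sum_\beta c_\beta z^\beta/\beta!,
\end{equation}
where $\beta$ runs over multi-indices and the $c_\beta$ are independent and uniform on $[-1,1]^n$. For any $f_0\in\X$ and $\ve>0$, the map $f_0+\ve\Xi$ almost surely avoids a given thin set, by Fubini's theorem. In particular, the complement of a thin set is prevalent in the sense of \cite{HSY}.

A {\em Lipschitz hypersurface} is a set $\{\tilde f+\chi(\tilde f)X:\ \lambda(\tilde f)=0\}$. Here $X$ is a polynomial map, $\lambda$ is a continuous linear functional with $\lambda(X)=1$, and the real function $\chi$ is Lipschitz for the $C^2$ norm on some ball. Such a set is thin.

Fix $g$. For compact $C\subset\R^{n+m}$ let $I(f,C)$ be the minimum of $\int g\,d\gamma$ over probability measures on $C$ satisfying \eqref{inv}. We use three standard facts.

(I1) If $f_k\to f$ uniformly near $C$ and $\sup_{z\in C_k}\dist(z,C)\to0$, then $\liminf I(f_k,C_k)\ge I(f,C)$. This follows from weak compactness.

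(I2) $I(f,C)=\sup_\eta\min_C\{g(z)+\eta(f(z))-\eta(y)\}$ over continuous $\eta$. This follows from the minimax theorem.

(I3) If $I(f,C)\le a$, there is an infinite process in $C$ whose mean cost exists and is at most $a$, and each of whose states is a limit point of $y(t)$ as $t\to\infty$. Indeed, by \eqref{inv} a minimizing $\gamma$ is stationary for the Markov chain that draws $u(t)$ from $\gamma(du\,|\,y(t))$. Take a typical path of a suitable ergodic component.

For $A\subset\R^n$ write $G|A=\{(y,u)\in G: y\in A\}$. Let $B\subset\R^n$ be nonempty and compact. A {\em $\sigma$-chain} consists of $z(0),\dots,z(T-1)\in G$ and an endpoint $y(T)$, $T\ge0$, such that $\dist(y(0),B)<\sigma$ and $|y(t+1)-f(z(t))|<\sigma$. Let $E_\sigma$ be the open set of all endpoints. Put
$$
\lV(f,G,B)=\sup_{\sigma>0}I(f,G|\overline{E_\sigma}),\qquad
\uV(f,G,B)=\inf_{y_0\in B}V_{per}^+(f,y_0),
$$
where $V_{per}^+$ is the upper semicontinuous envelope of $V_{per}$ as a function of $(f,y_0)\in\X\times\R^n$. Both quantities are nonincreasing in $G$.

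{\bf Proposition 1.} {\em We have
$$
\lV(f,G,B)\le\inf_B d^*\le\inf_B V_{per}\le\uV(f,G,B).
$$
As functions of $(f,B)$, with the Hausdorff metric for $B$, the bound $\lV$ is lower semicontinuous and $\uV$ is upper semicontinuous.}

The proof is in the Appendix.

\subsection{Singular Processes and Folds}

A {\em block} of length $T\ge1$ is a piece $z(0),\dots,z(T-1)$ of a process, with states $y(0),\dots,y(T)$. We identify it with $b=(y,{\bf u})$, its initial state and its controls, and write $F(b)=F_f(b)=y(T)$. The block of a process $\omega$ between the times $s$ and $t$ is denoted by $\omega[s,t]$.

An infinite process is {\em singular} if $D_{\bf u}F$ is not onto at any of its initial blocks. Then it is not onto at any of its blocks, since the image for $[s,t]$ lies in the image for $[0,t]$. In particular, tails of singular processes are singular.

A block is a {\em fold} if $D_{\bf u}F$ has rank $n-1$ and there are a row vector $p$ and a vector $v\in\ker D_{\bf u}F$ such that
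\begin{equation}\label{fold}
p\,D_{\bf u}F=0,\qquad p\,D^2_{\bf u}F(v,v)<0,\qquad p\,D_yF\ne0.
\end{equation}
We call $p$ a {\em normal} of this fold, and of every block that ends with this fold. The map $f$ is {\em regular} if every singular process contains two consecutive folds of length $n$. By passing to tails, such pairs then occur arbitrarily late.

{\bf Proposition 2.} {\em The maps that are not regular form a thin subset of $\X$.}

This proof is also deferred to the Appendix.

Until the end of Section 2.4, $\|\cdot\|$ is the $C^2$ norm on a fixed closed ball of $\R^{n+m}$, and $O$ is an open subset of this ball. Let $b$ be a block of $f$ in $O$. A vector $w\in\R^n$ is {\em attainable} at $b$ if there is a tolerance $\delta>0$ with the following property. Whenever $\|f'-f\|$, $|b'-b|$, $|w'-w|$ and $\ve>0$ are less than $\delta$, where $b'=(y',{\bf u}')$, there is ${\bf u}''$ with
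$$
F_{f'}(y',{\bf u}'')=F_{f'}(b')+\ve w',\qquad |{\bf u}''-{\bf u}'|\le\ve^{1/3}.
$$
This is an open condition on $(b,w)$, and the tolerance can be chosen locally constant. A vector attainable at a final part of $b$ is attainable at $b$. The next statement is a one-sided second order open mapping theorem; compare Chapter 20 of \cite{AS}.

{\bf Proposition 3.} {\em If $D_{\bf u}F(b)$ is onto, every vector is attainable at $b$. If $b$ has a normal $p$, every $w$ with $pw<0$ is attainable at $b$.}

{\bf Proof.} The first assertion follows from the implicit function theorem, with $|{\bf u}''-{\bf u}'|=O(\ve)$. For the second we may assume that $b$ is a fold. Let $\pi$ be the orthogonal projection onto $\ker p={\rm Im}\,D_{\bf u}F(b)$, and let $Q$ be a linear right inverse of $D_{\bf u}F(b)$ on $\ker p$. Take $v$ from \eqref{fold} and put ${\bf u}''={\bf u}'+sv+Qx$. For $(f',b')$ near $(f,b)$, the equation
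$$
\pi\big(F_{f'}(y',{\bf u}'')-F_{f'}(b')\big)=e
$$
determines $x=x(s,e)=O(|s|+|e|)$ on a fixed neighborhood of $(s,e)=0$. This function depends continuously in $C^2$ on $(f',b')$. Set
$$
\chi(s,e)=p\big(F_{f'}(y',{\bf u}'')-F_{f'}(b')\big).
$$
For $(f',b')=(f,b)$ we have at the origin $x_s=0$, $\chi_e=0$ and $\chi_{ss}=pD^2_{\bf u}F(v,v)=:-4c<0$. Shrinking the neighborhoods, we may assume that $|\chi_e|\le|pw|/(4|w|)$ and $\chi_{ss}\le-2c$ throughout.

Take $e=\ve\pi w'$ with $w'$ near $w$. Then $|\chi(0,e)|<\ve|pw'|$, and
$$
\min\{\chi(s,e),\chi(-s,e)\}\le\chi(0,e)-cs^2.
$$
By the intermediate value theorem, $\chi(s,e)=\ve pw'$ for some $s$ with $cs^2\le2\ve|pw'|$. This gives the required ${\bf u}''$, with $|{\bf u}''-{\bf u}'|=O(\sqrt\ve)$. \hf

Write $y\rs x$ (for $f$, in $O$) if there are $T$ and $\delta>0$ such that, whenever $\|f'-f\|$, $|y'-y|$ and $|x'-x|$ are less than $\delta$, some block of $f'$ of length $T$ in $O$ leads from $y'$ to $x'$. This relation is transitive and is open in $(f,y,x)$. If a block in $O$ leads from $\tilde y$ to $y$ and $y\rs x$, then $\tilde y\rs x$.

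{\bf Proposition 4.} {\em Let $b_1=(y,{\bf u}_1)$ and $b_2=(x_1,{\bf u}_2)$ be blocks in $O$ with endpoints $x_1$ and $x_2$ and with normals $q$ and $p$, respectively. If $pD_yF(b_2)$ is not a nonnegative multiple of $q$, then $y\rs x_2$.}

{\bf Proof.} Choose $w_1$ with $qw_1<0<pD_yF(b_2)w_1$, and put $w_2=-D_yF(b_2)w_1$. By Proposition 3, $w_i$ is attainable at $b_i$. As $\ve\downarrow0$,
$$
x_2=F_f(x_1+\ve w_1,{\bf u}_2)+\ve(w_2+o(1)).
$$
Fix a small $\ve$. For $(f',y',x')$ close enough to $(f,y,x_2)$ we have
$$
x_1+\ve w_1=F_{f'}(y',{\bf u}_1)+\ve w_1',\qquad x'=F_{f'}(x_1+\ve w_1,{\bf u}_2)+\ve w_2',
$$
with $w_i'$ within the tolerance of $w_i$. Hence $f'$ steers $y'$ to $x_1+\ve w_1$, and this point to $x'$. The blocks used are close to $b_1$ and $b_2$, so they lie in $O$. \hf

\subsection{The Direction of Perturbation}

{\bf Proposition 5.} {\em Let $f$ be regular, let $C\subset O$ and $A\subset\R^n$ be compact, and let $R\subset\R^n$ be open. Assume that
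\begin{equation}\label{hyp}
y,x\in A\ \hbox{ and }\ y\rs x\quad\hbox{imply}\quad x\in R.
\end{equation}
Then there are a polynomial map $X\ne0$ with rational coefficients, an integer $N$, a compact set $R_0\subset R$ and $\delta>0$ with the following property. Every block of length $N$ in $C$ with all states in $A$ has an initial block $b=(y,{\bf u})$ that either ends in $R_0$, or satisfies both of the following for all $0<\ve<\delta$ and $\|X'-X\|<\delta$:

{\rm (in)} the system $f$ steers $y$ to every point at distance less than $\delta\ve$ from $F_{f-\ve X'}(b)$;

{\rm (out)} the system $f+\ve X'$ steers every point at distance less than $\delta\ve$ from $y$ to every point at distance less than $\delta\ve$ from $F_f(b)$.

The steering blocks lie in $O$, have the same length as $b$, and have controls within $\ve^{1/3}$ of ${\bf u}$.}

{\bf Proof.} Along a process put $\Phi_{j,t}=f_y(z(t-1))\cdots f_y(z(j))$, with $\Phi_{t,t}$ the identity. For a continuous map $X$ and a block of length $T$ let
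$$
\partial_XF(b)=\sum_{j=1}^T\Phi_{j,T}\,X(z(j-1)).
$$
For smooth $X$ this is the derivative of $F_{f+\ve X}(b)$ at $\ve=0$.

Let $\Sigma$ be the set of singular processes in $C$ with $y(0)\in A$ and $y(t)\in A\setminus R$ for all $t\ge1$. It is compact in the product topology. We first find $X$ such that each $\omega\in\Sigma$ has an initial block $b$ at which $-\partial_XF(b)$ is attainable. If $\Sigma$ is empty, any $X$ will do.

{\em Step 1: the normal is a function of the state.} For $\omega\in\Sigma$ choose $\tau>n$ such that $\omega[\tau-n,\tau]$ and $\omega[\tau,\tau+n]$ are folds. For nearby elements of $\Sigma$ the rank of $D_{\bf u}F$ on these blocks is at least $n-1$ by continuity, and at most $n-1$ by singularity. So the blocks remain folds, with continuously varying normals. Cover $\Sigma$ by finitely many compact neighborhoods $\Sigma_i$ of this kind, with times $\tau_i$.

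For $\omega\in\Sigma_i$ let $p$ be the chosen normal of $\omega[\tau_i,\tau_i+n]$, and put
$$
p^i_j(\omega)=p\,\Phi_{j,\tau_i+n},\qquad 1\le j\le\tau_i.
$$
By the last condition in \eqref{fold} we can scale $p$ so that $|p^i_{\tau_i}(\omega)|=1$. These covectors are continuous on $\Sigma_i$.

By \eqref{hyp}, the relation $\rs$ never holds between points of $A\setminus R$. Proposition 4, applied to the two folds, therefore shows that $p^i_{\tau_i}(\omega)$ is a normal of $\omega[\tau_i-n,\tau_i]$. Apply Proposition 4 again, to this block and to $\omega'[j,\tau_k+n]$, where $\omega'\in\Sigma_k$ and $1\le j\le\tau_k$. We obtain
\begin{equation}\label{graph}
y^{\omega'}(j)=y^\omega(\tau_i)\quad\Longrightarrow\quad p^k_j(\omega')\in[0,\infty)\cdot p^i_{\tau_i}(\omega).
\end{equation}
Let $Z$ be the compact set of all points $y^\omega(\tau_i)$, $\omega\in\Sigma_i$. By \eqref{graph} with $j=\tau_k$, the formula $\nu(y^\omega(\tau_i))=p^i_{\tau_i}(\omega)^\top$ defines a function on $Z$. Its graph is compact, so it is continuous. Extend $\nu$ continuously to $\R^n$.

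{\em Step 2: the choice of $X$.} Put $\nu_\sigma(y)=\max\{0,1-\dist(y,Z)/\sigma\}\,\nu(y)$. By \eqref{graph}, the continuous function $p^i_j(\omega)\nu(y^\omega(j))$ on $\Sigma_i$ is nonnegative wherever $y^\omega(j)\in Z$. By compactness, for small $\sigma$,
$$
p^i_j(\omega)\,\nu_\sigma(y^\omega(j))\ge-\frac1{2\tau_i}\qquad\hbox{for all } i,\ j\le\tau_i,\ \omega\in\Sigma_i.
$$
For $j=\tau_i$ the left side equals 1. With $X_0=\nu_\sigma\circ f$ and $b=\omega[0,\tau_i]$ this gives
$$
p^i_{\tau_i}(\omega)\,\partial_{X_0}F(b)=\sum_{j=1}^{\tau_i}p^i_j(\omega)\,\nu_\sigma(y^\omega(j))\ge\frac12.
$$
Let $X\ne0$ be a rational polynomial map so close to $X_0$ on $C$ that these expressions remain positive. Since $p^i_{\tau_i}(\omega)$ is a normal of $b$, Proposition 3 shows that $-\partial_XF(b)$ is attainable at $b$.

{\em Step 3: uniformity.} Call a block $b$ good if it ends in $R$ or if $-\partial_XF(b)$ is attainable at $b$. Both conditions are open. Every infinite process in $C$ with states in $A$ has a good initial block: it enters $R$ at a positive time, or it is not singular and Proposition 3 applies, or it belongs to $\Sigma$. By a diagonal argument, there is $N$ such that every block of length $N$ in $C$ with states in $A$ has a good initial block.

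These blocks of length $N$ form a compact set. It is covered by $2N$ open sets, one for each length of the initial block and each of the two conditions, and hence by compact subsets of them. We obtain a compact $R_0\subset R$ and a compact family of blocks at which $-\partial_XF$ is attainable with a common tolerance. Uniformly over this family,
$$
F_{f\pm\ve X'}(y',{\bf u})=F_f(b)\pm\ve\,\partial_XF(b)+O(\delta\ve)
$$
when $\ve<\delta$, $\|X'-X\|<\delta$ and $|y'-y|<\delta\ve$. In both (in) and (out) the endpoint must therefore be moved by $\ve(-\partial_XF(b)+O(\delta))$. This is possible for small $\delta$, and the new blocks lie in $O$ because $C\subset O$ is compact. \hf

\subsection{Trapping and Closing}

{\bf Proposition 6.} {\em Let $G,G'$ be compact subsets of the fixed ball with $G\subset\inter G'$. Let $B$ be nonempty and compact, let $a<a'$, and let $f$ be regular. There are a rational polynomial map $X\ne0$ and $\delta>0$ such that every $f'=f+\ve X'$ with $0<\ve<\delta$ and $\|X'-X\|<\delta$ satisfies
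$$
\lV(f',G,B)>a\qquad\hbox{or}\qquad\uV(f',G',B)<a'.
$$}

{\bf Proof.} Choose compact sets with $G\subset\inter G_1$, $G_1\subset\inter G_2$ and $G_2\subset\inter G'$. Let $A$ be the closure of the set formed by $B$ and the endpoints of all blocks of $f$ in $\inter G_2$ that start in $B$. The set $A$ is compact. By continuity, a block in $\inter G_2$ that starts in $A$ has all its states in $A$.

{\em Case 1: $I(f,G|A)>a$.} Take $O=\inter G_2$. If $y\in A$ and $y\rs x$, then $x\in\inter A$. So Proposition 5 applies with $C=G_1$ and $R=\inter A$. We show that the direction $-X$ works. Let $f'=f-\ve X'$ with $\ve$ small, and consider a $\sigma$-chain for $(f',G,B)$ with $\sigma/\ve$ small.

Suppose that $|y(s)-\bar y|<\sigma$ for some $\bar y\in A$, as is true for $s=0$. Run the system $f$ from $\bar y$ with the next $N$ controls of the chain, or with all the remaining ones if there are fewer. The resulting block is $O(\ve)$-close to the chain. Hence it lies in $G_1$ and its states are in $A$. If its length is $N$, let $b$ be the initial block given by Proposition 5, and let $k$ be its length. If $b$ ends in $R_0$, then $y(s+k)\in A$, because $R_0$ is a compact subset of $\inter A$. Otherwise $y(s+k)=F_{f'}(b)+O(\sigma)$, and (in) gives $y(s+k)\in A$.

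By induction the whole chain stays within $O(\ve)$ of $A$, with a constant independent of the chain and of $X'$. Thus $\overline{E_\sigma}$ lies within $O(\ve)$ of $A$. By (I1), $\lV(f',G,B)>a$ for all small $\ve$, uniformly in $X'$.

{\em Case 2: $I(f,G|A)\le a$.} Now take $O=\inter G'$, and fix $a''\in(a,a')$. Write $B\rs x$ if $y_0\rs x$ for some $y_0\in B$, and let $R=\{x:B\rs x\}$. This set is open, and $y\in A$, $y\rs x$ imply $x\in R$. Let $\bar z(\cdot)$ be a process in $G|A$ given by (I3), and let $K$ be the closure of its set of states. Every point of $K$ is a limit point of $\bar y(t)$.

Suppose first that $y\rs x$ for some $y,x\in K$. Then $x\in R$. Choose $s$ with $\bar y(s)\in R$ close to $x$, and then a very large $t$ with $\bar y(t)$ close to $y$. For $f'$ near $f$, the controls $\bar u(s),\dots,\bar u(t-1)$ take $\bar y(s)$ close to $y$. From there a block whose length does not depend on $t$ returns to $\bar y(s)$. This periodic process has mean cost less than $a''$, and $B\rs\bar y(s)$. Hence $\uV(f',G',B)\le a''$ whenever $\|f'-f\|$ is small, and any $X$ works.

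Suppose now that there is no such pair. If $K\cap R\ne\emptyset$, apply Proposition 5 to the sets $G,K,\emptyset$. If $K\cap R=\emptyset$, apply it to $G_2,A,R$. In either case every block of $\bar z$ of length $N$ has an initial block satisfying (out). Fix a small $\ve$. The maps $f'=f+\ve X'$ with $\|X'-X\|<\delta$ form an open set. Therefore (out) implies that the two ends of the block are related by $\rs$ for each such $f'$.

We claim that there are $s_0$ and $x_0$, independent of $X'$, such that
\begin{equation}\label{reach}
|x_0-\bar y(s_0)|<\delta\ve\qquad\hbox{and}\qquad B\rs x_0\ \hbox{ for } f'.
\end{equation}
If $K\cap R\ne\emptyset$, take $x_0=\bar y(s_0)\in R$, chosen before $\ve$, and use openness of $\rs$. If $K\cap R=\emptyset$, use that $\bar y(0)\in A$ and that $\bar z$ lies in $\inter G_2$. There is a block of $f$ in $\inter G_2$ that starts in $B$ and whose last $2N+1$ states are at distance less than $\delta\ve$ from $\bar y(0),\dots,\bar y(2N)$. Cut initial blocks off it by Proposition 5 as long as at least $N$ steps remain. Since $R_0$ is compact and $\ve$ is small, $B\rs x$ holds for $f'$ at every $x\in R_0$. By (out) and induction, it holds at the end of every piece. The end of the last piece serves as $x_0$. This proves \eqref{reach}.

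Cut $\bar z$ at times $s_0<s_1<\dots$ into blocks of length at most $N$ satisfying (out). By \eqref{reach}, $B\rs\bar y(s_i)$ for $f'$ and all $i\ge1$. Take a convergent subsequence of $\bar y(s_i)$. Choose in it first $i$ and then $j>i$ so large that $|\bar y(s_j)-\bar y(s_i)|<\delta\ve$ and the mean cost of $\bar z$ between $s_i$ and $s_j$ is less than $(a+a'')/2$. By (out), each $f'$ has a periodic process in $O$ passing through
$$
\bar y(s_i),\ \bar y(s_{i+1}),\ \dots,\ \bar y(s_{j-1}),\ \bar y(s_i).
$$
This process is $O(\ve^{1/3})$-close to $\bar z$ at every step, with a constant independent of $i$ and $j$. For small $\ve$ its mean cost is less than $a''$. The point $\bar y(s_i)$ does not depend on $X'$, so $\uV(f',G',B)\le a''$. \hf

\subsection{Main Results}

Call $(G_\rho)$ a {\em constraint family} if $G_\rho=\{\zeta\le\rho\}$ for a continuous function $\zeta:\R^{n+m}\to\R$ with compact sublevel sets.

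{\bf Theorem 1.} {\em For each $y_0\in\R^n$ there is a countable union ${\cal H}\subset\X$ of Lipschitz hypersurfaces with the following property. If $f\notin{\cal H}$ is regular and $(G_\rho)$ is any constraint family, then $(f,G_\rho,y_0)$ is exact for all but countably many $\rho$. For these $\rho$, the equalities \eqref{exact} hold for every continuous cost.}

{\bf Proof.} We work with a nonempty compact set $B$ of initial states; the theorem is the case $B=\{y_0\}$. Consider the property
\begin{equation}\label{star}
\uV(f,G',B)\le\lV(f,G,B)\quad\hbox{for all $g$ and all compact $G,G'$ with } G\subset\inter G'.
\end{equation}
By monotonicity, it suffices to check it for finite unions of rational boxes. Both sides are 1-Lipschitz in $g$ for the uniform norm on $G'$, so it suffices to take rational polynomials $g$. Hence the regular maps violating \eqref{star} are covered by countably many sets
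$$
{\cal B}=\{f\hbox{ regular}:\ \lV(f,G,B)\le a,\ \ \uV(f,G',B)\ge a'\},\qquad a<a'.
$$

Fix one of them, and a ball containing $G'$. Split ${\cal B}$ into countably many parts on which Proposition 6 holds with the same $X$ and $\delta$. Choose a continuous linear functional $\lambda$ with $\lambda(X)=1$, and split further so that $\lambda$ varies by less than $\delta$ on each part. Let $f_1,f_2$ lie in one part, with $\ve=\lambda(f_2-f_1)>0$. Write $f_2=f_1+\ve X'$. Since $f_2\in{\cal B}$, Proposition 6 forces $\|X'-X\|\ge\delta$, that is,
$$
\delta\,|\lambda(f_2)-\lambda(f_1)|\le\big\|(f_2-\lambda(f_2)X)-(f_1-\lambda(f_1)X)\big\|.
$$
So the part is the graph of a Lipschitz function on a subset of $\ker\lambda$. This function has a Lipschitz extension to $\ker\lambda$, whose graph is a Lipschitz hypersurface. Let ${\cal H}$ be the union of all these hypersurfaces.

Let $f$ satisfy \eqref{star}. The function $\ell(\rho)=\lV(f,G_\rho,B)$ is nonincreasing. For $\rho'<\rho$ we have $G_{\rho'}\subset\inter G_\rho$, so
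$$
\ell(\rho)\le\uV(f,G_\rho,B)\le\ell(\rho').
$$
Discard the countably many $\rho$ at which $\ell$ is discontinuous for some rational polynomial $g$. For all other $\rho$,
\begin{equation}\label{eq}
\lV(f,G_\rho,B)=\uV(f,G_\rho,B)\quad\hbox{for every continuous } g.
\end{equation}
Proposition 1 completes the proof. \hf

{\bf Theorem 2.} {\em {\rm (a)} Let $f_0\in\X$, $\ve>0$ and $f=f_0+\ve\Xi$, with $\Xi$ as in \eqref{Xi}. With probability one, for every constraint family, $(f,G_\rho,y_0)$ is exact for Lebesgue almost all $(\rho,y_0)$.

{\rm (b)} Let $G\subset\R^{n+m}$ be compact and convex with nonempty interior. For every $f$ in a residual subset of $\X$, the triple $(f,G,y_0)$ is exact for all $y_0$ in a residual set of full Lebesgue measure. Moreover, for every continuous cost, $d^*$ is the lower semicontinuous envelope of $k^*$ on all of $\R^n$.}

Thus, for the maps in (b), a duality gap occurs precisely at the states where $k^*$ is not lower semicontinuous.

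{\bf Proof.} Let $B$ range either over points or over closed balls, with Lebesgue measure on the points, or on centers and radii. By Proposition 1 and the countable reduction above, the pairs $(f,B)$ satisfying \eqref{star} form a $G_\delta$ set. For each $B$, the maps violating \eqref{star} form a thin set, by Proposition 2 and the proof of Theorem 1. By Fubini's theorem, $f=f_0+\ve\Xi$ almost surely satisfies \eqref{star} for almost all $B$.

Fix such an $f$ and a constraint family. The discarded pairs $(\rho,B)$ form a Borel set, since the one-sided limits of $\ell$ can be computed along rationals. For each $B$ this set contains only countably many $\rho$. Hence \eqref{eq} holds for almost all $(\rho,B)$. This proves (a).

For (b), translate the coordinates so that $0\in\inter G$. Let $\X_0$ be the set of $f$ such that, for almost all $B$, $\lV(f,G,B)=\uV(f,G,B)$ for all $g$. The latter condition says that $(f,B)$ belongs to countably many open sets $\{\lV>a\}\cup\{\uV<a'\}$. Within a bounded range of $B$, the measure of the $f$-section of an open set is lower semicontinuous in $f$. Therefore $\X_0$ is a $G_\delta$ set.

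The sets $\rho G$, $\rho>0$, are sublevel sets of the gauge of $G$. Scaling by $1/\rho$ takes $(f,\rho G,B)$ to $(f_\rho,G,B/\rho)$, where $f_\rho(z)=f(\rho z)/\rho$. By the first part of the proof, a dense set of maps $f$ has $f_\rho\in\X_0$ for almost all $\rho>0$. Since $f_\rho\to f$ as $\rho\to1$, the set $\X_0$ is dense, and hence residual.

Take $f$ in the intersection of the two sets $\X_0$ obtained for points and for balls. The points $B=\{y_0\}$ with $\lV=\uV$ for all $g$ form a $G_\delta$ set of full measure, and exactness holds there. Any $y_0$ lies in arbitrarily small balls $B$ with
$$
\inf_Bk^*\le\uV(f,G,B)=\lV(f,G,B)\le d^*(y_0).
$$
So the envelope of $k^*$ is at most $d^*$. The reverse inequality holds because $d^*\le k^*$ and $d^*$ is lower semicontinuous by \eqref{dual}. \hf

\section{Example}

In the examples of \cite{LS,S}, a long costly wait buys a free period of proportional length, after which the cost is high forever. Here this mechanism is produced by a single equation on a smooth scalar system.

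{\bf Theorem 3.} {\em Let $n=m=1$. There are an entire map $f_0$, a neighborhood ${\cal N}$ of $f_0$ in $\X$, a continuous function $\Theta:{\cal N}\to\R$ and a continuous cost $g$ with the following properties. The function $\Theta$ vanishes at $f_0$ and takes both signs arbitrarily close to $f_0$. If $\Theta(f)=0$, $G=[-\rho,\rho]^2$ with $2\le\rho\le3$, and $0.9\le y_0\le0.99$, then
\begin{equation}\label{lims}
\lim_{T\to\infty}V_T(y_0)=\frac1{1+\theta}<1-\frac{\theta}{(1+\theta)^{1+1/\theta}}=\lim_{\alpha\uparrow1}h_\alpha(y_0),
\end{equation}
where $\theta=\theta(f)>0$ and $\theta(f_0)=1$.}

Every path in ${\cal N}$ from $\{\Theta<0\}$ to $\{\Theta>0\}$ therefore contains a system with different limits, and a duality gap, on whole intervals of $\rho$ and $y_0$. At $f_0$ the limits are $1/2$ and $3/4$.

{\bf Proof.} Let $f^-(y)=2y(1-y)$. Let $f^+$ be a polynomial with positive derivative on $[0,1]$ such that
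$$
f^+(0)>\tfrac12,\quad f^+(0.8)<0.8,\quad f^+(1)=1,\quad (f^+)'(1)=\tfrac12,
$$
and $f^+(y)>y$ on $[0.9,1)$. A smooth function with these properties clearly exists, and we approximate it in $C^1$, keeping its value and derivative at 1. Put
$$
f_0(y,u)=\tfrac12(1+\sin u)f^+(y)+\tfrac12(1-\sin u)f^-(y).
$$
Let $g=g(y)$ be continuous with values in $[0,1]$, equal to 0 for $y\le1/8$ and to 1 for $y\ge1/4$.

For $f$ near $f_0$ and $y$ near $[0,1]$, now let $f^+(y)$ and $f^-(y)$ denote the maximum and the minimum of $f(y,\cdot)$ on $[-\rho,\rho]$. They are attained at nondegenerate critical points near $\pm\pi/2$. Hence they do not depend on $\rho$ and are $C^2$-close to the original functions. The map $f^+$ has a fixed point $y_+$ near 1 with multiplier $\mu_+$ near $1/2$. The map $f^-$ has a fixed point $y_-$ near 0 with multiplier $\mu_-$ near 2. Put
$$
\Theta(f)=f^-(y_+)-y_-,\qquad \theta=-\ln\mu_+/\ln\mu_-.
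$$
Adding $cy$ to the original $f^-$ gives $\Theta=c$, so both signs occur.

Let $\Theta(f)=0$. Since $f^-$ is strictly concave and $f^+$ is increasing, the interval $(y_-,y_+)$ is invariant under all controls. So are $(y_-,0.8]$ and $[1/4,0.8]$. The $f^+$-orbit $x_t$ of $y_0$ increases to $y_+$, and $y_+-x_t$ is of exact order $\mu_+^t$. Every process satisfies $y(t)\le x_t$.

A process that never goes below $1/4$ has cost 1 at every step. Otherwise let $s$ be the first time with $y(s)<1/4$. Then $y(s-1)>0.8$. Since $f^-$ decreases on $[0.8,y_+]$,
$$
y(s)\ge f^-(x_{s-1}),
$$
and $f^-(x_{s-1})-y_-$ is of exact order $\mu_+^s$. On $(y_-,1/4]$ the map $f^-$ is increasing and $f^-(y)>y$. Hence the process stays below $1/4$ no longer than the $f^-$-orbit of $f^-(x_{s-1})$ does, which is $\theta s+O(1)$ steps. Afterwards it remains in $[1/4,0.8]$. Conversely, using $f^+$ for $s-1$ steps and then $f^-$ gives cost 0 during $\theta s+O(1)$ steps from time $s$.

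Up to a bounded number of steps, the best choices are therefore to pay 0 on one interval $[s,(1+\theta)s]$ and 1 elsewhere. On the horizon $T$ the optimal $s$ is $T/(1+\theta)+O(1)$, which gives the first limit in \eqref{lims}. The discounted value is
$$
1-\max_s\big(\alpha^s-\alpha^{(1+\theta)s}\big)+o(1)\longrightarrow1-\max_{0\le x\le1}\big(x-x^{1+\theta}\big),
$$
which is the second. The inequality is strict because $(1+\theta)^{1/\theta}>1$. \hf

\section{Appendix}

{\bf Proof of Proposition 1.} Only the first inequality and the semicontinuity of $\lV$ need proof. We use $E_\sigma$ as a trapping region in the sense of Conley \cite{Co}.

Let $y_0\in B$ and let $a\le I(f,G|\overline{E_\sigma})$ be real. The compact set $B\cup\overline{f(G|E_\sigma)}$ lies in the open set $E_\sigma$. Take a continuous $\chi:\R^n\to[0,1]$ equal to 1 on this compact set and to 0 outside $E_\sigma$. For $z\in G$, $\chi(y)>0$ implies $\chi(f(z))=1$. In particular $\chi(f(z))\ge\chi(y)$.

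If a probability measure $\gamma$ on $G$ satisfies \eqref{inv}, it follows that $\chi(f(z))=\chi(y)\in\{0,1\}$ for $\gamma$-almost all $z$. Testing \eqref{inv} with $\chi\varphi$ shows that $\chi\gamma$ also satisfies \eqref{inv}. Hence $\int\chi(g-a)\,d\gamma\ge0$. Put $\psi=a-M(1-\chi)$, where $M\ge0$ and $a-M\le\min_Gg$. Then $\int(g-\psi)\,d\gamma\ge0$ for all such $\gamma$. Also $\psi(y_0)=a$ and $\psi(f(z))\ge\psi(y)$ on $G$. By (I2) for the cost $g-\psi$, we get $d^*(y_0)\ge a$.

For $(f',B')$ near $(f,B)$, every $\sigma/2$-chain for $(f',G,B')$ is a $\sigma$-chain for $(f,G,B)$. So $\lV(f',G,B')\ge I(f',G|\overline{E_\sigma})$, where $E_\sigma$ refers to $(f,G,B)$. Lower semicontinuity now follows from (I1). \hf

{\bf Proof of Proposition 2.} Here we write $z_t=(y_t,u_t)$.

{\em Step 1: subspaces along a singular process.} Consider the relations
\begin{equation}\label{flag}
f(z_t)=y_{t+1},\qquad Df(z_t)(H_t\times\R^m)\subset H_{t+1}
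\end{equation}
for proper linear subspaces $H_t\subset\R^n$. Along a singular process they hold for the images $L_t$ of $D_{\bf u}F$ on the blocks $[0,t]$, with $L_0=0$.

On any finite time interval they also hold for hyperplanes. Choose the last hyperplane to contain the last $L_t$, and go backward. If $H_{t+1}\supset L_{t+1}$, then the preimage $f_y(z_t)^{-1}H_{t+1}$ contains $L_t$ and has codimension at most one. So it contains a hyperplane $H_t\supset L_t$.

If the singular process is $k$-periodic, then \eqref{flag} holds for a $k$-periodic family of constant codimension $d\ge1$. Indeed, $L_t\subset L_{t+k}$, so the $L_t$ are eventually periodic and a periodic family exists. Take one of maximal total dimension. We may enlarge $H_t$ to any proper subspace of $\R^n$ contained in $f_y(z_t)^{-1}H_{t+1}$ without violating \eqref{flag}. So $H_t$ either equals this preimage or is a hyperplane. In both cases ${\rm codim}\,H_t\le{\rm codim}\,H_{t+1}$, and periodicity gives equality.

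{\em Step 2: a transversality principle.} Let $\Lambda$ be a semialgebraic manifold of parameters that include $k$ distinct points $z_0,\dots,z_{k-1}$. Let $J$ be the vector space of $k$-tuples of 2-jets of maps $\R^{n+m}\to\R^n$, and let $jf(\kappa)\in J$ consist of the jets of $f$ at the points of $\kappa\in\Lambda$. If $S\subset\Lambda\times J$ is semialgebraic and $\dim S<\dim J$, then
$$
\{f:\ (\kappa,jf(\kappa))\in S\ \hbox{ for some }\kappa\}
$$
is thin.

To see this, let ${\cal P}$ be the space of polynomial maps of degree at most $3k$. By Hermite interpolation, and since $f\in C^3$, the map $(\kappa,P)\mapsto(\kappa,j(f+P)(\kappa))$ is a $C^1$ submersion. The preimage of $S$ is a finite union of $C^1$ manifolds of dimension less than $\dim{\cal P}$. Its projection to ${\cal P}$ has measure zero. Finally, $S$ is a countable union of compact sets, and each of them defines a closed set of maps $f$.

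{\em Step 3: most jets give folds.} Fix distinct points $z_t$, a final state, and hyperplanes $H_t$, either along an interval or periodically. The jets satisfying \eqref{flag} form a product of affine spaces, one for each point. We claim that a given block of length $n$ is a fold outside the zero set of a nonzero polynomial in the jets at its points.

Choose coordinates $x$ centered at $y_t$ in which $H_t=\{x_n=0\}$, periodically in the periodic case. The last row of $D_{\bf u}F$ vanishes. Its other rows, and the columns belonging to the first components of the $n$ controls, form an $(n-1)\times n$ matrix. The signed maximal minors of this matrix give a vector $v\in\ker D_{\bf u}F$, which is nonzero only if the rank is $n-1$. (For $n=1$ take the first basis vector.) The block is a fold wherever the polynomial
$$
\Delta=\frac{\partial F_n}{\partial x_n}\cdot D^2_{\bf u}F_n(v,v)
$$
is nonzero. Let $s$ be the first component of $u-u_t$, and take at every point the jet of the map
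$$
(x,s)\mapsto(s,x_1,\dots,x_{n-2},\,x_n+s^2),
$$
keeping only the last component if $n=1$. These jets satisfy \eqref{flag}. After $n$ steps the first $n-1$ coordinates are $s_{n-1},\dots,s_1$, and the last is $x_n+\sum s_t^2$. So $v$ is a unit vector along $s_0$, and $\Delta=2$. The same jet was used at every point, so the argument also covers a periodic block that visits its points several times.

{\em Step 4: counting dimensions.} On an interval of length $k$ the parameters are $z_0,\dots,z_{k-1}$, $y_k$ and hyperplanes $H_0,\dots,H_k$. They have dimension $k(2n+m-1)+2n-1$. The relations \eqref{flag} impose $k(2n+m-1)$ independent affine conditions on the jets. They therefore define a set of dimension $\dim J+2n-1$. Each of the following semialgebraic requirements lowers the dimension by at least $2n$:

(A) the states $y_0,\dots,y_k$ take at most $k-1$ values;

(B) there are $2n$ disjoint blocks of length $n$ that are not folds.

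\noindent For (B) we use Step 3 and the fact that disjoint blocks involve different jets.

In the $k$-periodic case with codimension $d$, the parameters have dimension $k(n+m)+kd(n-d)$, and \eqref{flag} imposes $kn+kd(n-d+m)$ conditions. The resulting dimension is $\dim J-km(d-1)$. It becomes less than $\dim J$ under each of the following requirements:

(C) $d\ge2$;

(D) $d=1$ and some block of length $n$ is not a fold.

By Step 2, outside a thin set of maps $f$, none of (A)--(D) occurs with distinct points $z_0,\dots,z_{k-1}$, for any $k$.

{\em Step 5: repeated points.} Take such an $f$ and a singular process. Suppose that some tail has pairwise distinct states. Divide $4n^2$ steps of it into $2n$ pairs of consecutive blocks of length $n$. By Step 1 and the absence of (B), one pair consists of two folds.

Otherwise $y_s=y_{s+k}$ for some $s$ and $k\ge1$ with $y_s,\dots,y_{s+k-1}$ distinct. If $z_{t+k}=z_t$ for all $t\ge s$, then Step 1 and the absence of (C) and (D) show that all blocks of length $n$ in this tail are folds.

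In the remaining case let $t\ge s$ be the first time with $z_{t+k}\ne z_t$. Then $y_{t+k}=y_t$, and $y_t,\dots,y_{t+k-1}$ are distinct. Since no tail has distinct states, there is a first $j>t+k$ with $y_j\in\{y_t,\dots,y_{j-1}\}$. The points $z_t,\dots,z_{j-1}$ are distinct, while the states $y_t,\dots,y_j$ take only $j-t-1$ values. By Step 1 this is configuration (A), a contradiction. Hence $f$ is regular. \hf

\end{document}
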